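# THE WORST-CASE PRICE OF PARALLEL BATCH EVALUATION IN GAUSSIAN PROCESS BANDITS WITH BOUNDED RKHS NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reward function in the unit ball of a reproducing kernel Hilbert space (RKHS) is to be maximized using batches of $B$ simultaneous experiments. We compare the best batch algorithm with the best sequential algorithm for the same kernel. The kernel and decision set are arbitrary and may depend on $B$.

Without noise, we determine the worst case exactly. There are kernels on which $B$ workers give a speedup of only $1+o(1)$. On them, batching multiplies the minimax regret by $(1-o(1))B$, even when an additive cost of one batch is allowed.

With unit Gaussian noise, the cost is still not additive. On an explicit kernel built from Reed–Muller codes, the speedup is at most $B^{3/4+\eta}$ for any fixed $\eta>0$, and the regret is multiplied by a small power of $B$. Unit noise does limit the loss for every kernel. Over $T$ experiments the regret factor is $O(\sqrt B\log T)$. One batch of $O(S^{3/2})$ experiments replaces $S$ sequential ones, at the cost of a constant factor and an $O(S^{-1/2})$ term in accuracy. The exponent $3/2$ is optimal, even with $S^{o(1)}$ batches.

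## REFERENCES CITED

1. A. Krause, T. Desautels, J. Burdick. US Patent 9,342,786, 2016. See also arXiv:1206.6402.
2. M. Dudík et al. Efficient optimal learning for contextual bandits. UAI, 2011.
3. P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. ICML, 2013.
4. Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.
5. C. Ma, K. Chen, J. Scarlett. Batched kernelized bandits: refinements and extensions. arXiv:2603.12627.
6. S. Vakili, D. Ahmed, A. Bernacchia, C. Pike-Burke. Delayed feedback in kernel bandits. ICML, 2023.
7. S. Takeno, S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492.
8. A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.
9. P. Indyk, E. Price, D. Woodruff. On the power of adaptivity in sparse recovery. FOCS, 2011.
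10. E. Price, D. Woodruff. Lower bounds for adaptive sparse recovery. SODA, 2013.
11. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
12. N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
13. R. Shaltiel, C. Umans. Simple extractors for all min-entropies and a new pseudorandom generator. J. ACM, 2005.
14. E. Hrushovski. A new strongly minimal set. Ann. Pure Appl. Logic, 1993.
15. F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. NeurIPS, 2024.
16. R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. ICML, 2021.
17. S. Sugiura, I. Takeuchi, S. Takeno. Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470.
18. Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.

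## TECHNICAL FIELD

This work concerns the optimization of an unknown function by experiments run in parallel, and in particular the limits that apply to every rule for selecting batches.

## BACKGROUND

Running $B$ experiments at once saves time, but each must be chosen without the outcomes of the others. The basic question is how much this costs. Repeating every sequential decision $B$ times multiplies regret by at most $B$. For stochastic bandits with finitely many arms, the cost of delay is only additive [2, 3].

Krause, Desautels and Burdick [1] sought such guarantees for nonparametric rewards, including functions of bounded RKHS norm on an arbitrary decision set. Their GP-BUCB rule hallucinates the pending observations. For common kernels and polylogarithmic $B$, it matches the sequential GP-UCB bound after an initialization.

Later results are stronger. Write $\gamma_T$ for the maximum information gain. On a finite set $D$, regret $\tilde O(\sqrt{T\gamma_T\log|D|})$ is attainable with $O(\log\log T)$ batches [4, 5], or with an additive delay term [6]. Batch Thompson sampling matches its sequential bound up to an additive $O(B\gamma_T)$ [7].

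These results compare a batch algorithm with a sequential *upper bound*. That settles the question, up to logarithms, where the bound is tight, as it is for noisy Matérn and squared exponential problems in fixed dimension. For a general kernel the best sequential algorithm may do much better than the bound.

The closest evidence of a real cost comes from two sources. Maiti, Xu and Jamieson [8] give a noisy linear problem where adaptive sampling polynomially beats a single batch. In sparse recovery from exact linear measurements, the bounds of [9, 10] limit the speedup from $B$ workers to $O(\log B)$. Neither line of work treats cumulative regret.

What is needed, then, is a comparison with the sequential optimum itself, over all kernels.

## SUMMARY

A problem consists of a decision set $D$, a kernel with $k(x,x)\le1$, and a noise level $\sigma$. The unknown $f$ has RKHS norm at most one. We identify decisions with their feature vectors, so that $f(x)=\langle\theta,x\rangle$ with $\|\theta\|,\|x\|\le1$. An experiment at $x$ returns $f(x)$ plus independent $N(0,\sigma^2)$ noise. Algorithms may randomize and have unlimited computation.

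The *gap* of $x$ is $\sup_Df-f(x)$, and $x$ is *$\epsilon$-optimal* if its gap is at most $\epsilon$. Let $R_T(B)$ be the minimax expected sum of gaps over $T$ experiments when observations are released after every $B$-th experiment. Repetition gives

$$R_T(B)\le B\,R_T(1).\tag{1}$$

An additive cost would mean that $R_T(B)$ is within logarithmic factors of $R_T(1)+B$. An algorithm whose feedback is delayed by $B$ steps is also a batch algorithm, so our lower bounds cover delay.

The first result shows that (1) cannot be improved.

**Theorem 1 (no speedup).** For every large $L$ there is a finite set $D$, with the linear kernel, such that the following hold for all $0\le\sigma\le2^{-L^2}$.

- (a) $(1+o(1))L$ sequential experiments find a decision of expected gap $O(L^{-1/14})$, for every $f$.
- (b) For $B\le L^{9/10}$, guaranteeing expected gap at most $1/2$ takes $(1-o(1))L$ batches of size $B$.
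- (c) For $B\le L^{1/15}$ and $T=BL$, we have $R_T(1)\le(1+o(1))L$ and $R_T(B)\ge(1-o(1))BL$.

Consequently, at $\sigma=0$ and for every $B$,

$$\sup_{D,\,k,\,T}\ \frac{R_T(B)}{R_T(1)+B}=B .$$

The second result shows that a polynomial loss survives unit noise. It gives the whole tradeoff between experiments and batches for one family of kernels.

**Theorem 2 (unit noise).** Fix an integer $v\ge30$. Let $q$ be a sufficiently large power of $2^v$, and put $N=q^v-1$ and $\epsilon=q^{-1/v}$. There is an explicit finite set $D$, with the linear kernel, such that at $\sigma=1$:

- (a) For $1\le M\le N$, some algorithm with $M$ batches and at most $q^6N^3/M$ experiments in total finds a $2\epsilon$-optimal decision with probability at least $1-\epsilon$, for every $f$.
- (b) Suppose an algorithm makes $T\le q^{-21}N^3/M$ experiments in $M$ batches, whose sizes may be adaptive. Then for some $f$ its expected regret is at least $T/2$, and its recommendation is $\frac12$-optimal with probability at most $\frac12$.

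**Corollary.** For every $\eta>0$ there is $c>0$ such that, for all large $B$, there are finite linear problems with the following properties.

- (i) At $\sigma=1$, $B$ sequential experiments find a $B^{-c}$-optimal decision with probability $1-B^{-c}$. Finding a $\frac12$-optimal one with probability above $\frac12$ in $M$ batches takes $B^{3/2-\eta}/M$ experiments. In particular, it takes $B^{1/4-\eta}$ batches of size $B$.
- (ii) On the same problem, $R_T(B)\ge B^c\,(R_T(1)+B)$ for some $T\le B^2$.
- (iii) At $\sigma^2=1/B$, another problem has the same sequential guarantee and takes $B^{1/2-\eta}$ batches of size $B$.

The third result shows that the total failure in Theorem 1 cannot occur at unit noise once $B$ is large compared with $\log^2T$.

**Theorem 3 (every kernel).** Let $\sigma=1$, and let $D$ and $k$ be arbitrary. The constants below are absolute.

- (a) Suppose $S$ sequential experiments find an $\epsilon$-optimal decision with probability $9/10$, for every $f$. Then one batch of $O(S^{3/2})$ experiments finds a $13(\epsilon+S^{-1/2})$-optimal decision with probability $9/10$.
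- (b) For all $B$ and all $T\ge2$, we have $R_T(B)\le O(\sqrt B\log T)\,(R_T(1)+B)$.

By part (i) of the Corollary, the exponent $3/2$ is optimal even if $S^{o(1)}$ batches are allowed.

The hard problems are high-dimensional, so they do not conflict with [1, 4–7]. At unit noise we do not determine the worst-case exponent of $B$ in the regret. It lies between a small constant $c$ and $1/2$.

## DETAILED DESCRIPTION

The difficulty in Theorems 1 and 2 is that the sequential algorithm must succeed on the entire ball. Following a chain of pointers is the usual way to force many rounds [12]. But a ball that contains such a chain also contains the same function with one pointer erased, which stops the sequential algorithm too. Each construction below therefore stores its pointers so that erasing them also erases the reward.

Symbols are local to each construction.

### A decision set with no speedup

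Let $H=\lceil L^{13/14}\rceil$, $\epsilon=H^{-1/13}$ and $K=2^H$. Index coordinates by words $i\in[K]^L$. The set $D$ contains:

- the *targets* $\pm e_i$;
- the *plain sketches* $K^{-L}\sum_i s_ie_i$;
- the *weighted sketches* $K^{-L}\sum_{i\text{ extends }w}i_{|w|+1}\,s_ie_i$.

Here $s$ ranges over all vectors with entries in $\{-1,0,1\}$, and $w$ ranges over all words shorter than $L$. Every sketch has norm at most $K^{1-L/2}\le1/K$.

A *reading* is an observation of a sketch multiplied by $K^L$. The routine below uses hashing as in [11] and ratio measurements as in [9]. The ratios are tied to one fixed tree of prefixes, which is what prevents extra workers from helping.

```
Draw independently, for each word i, a uniform sign s_i,
  a uniform bucket in [H], and 3H uniform bits.
1. Read z(A) = sum of s_i θ_i over i in A, for each bucket A.
   Keep the bucket with the largest absolute reading.
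2. for j = 1, ..., 3H do
     Split the kept set by bit j and read z on both halves.
     Keep the half with the larger absolute reading.
3. Let A be the kept set, z its reading, and w the empty word.
   for j = 1, ..., L do
     Read y = sum of i_j s_i θ_i over i in A extending w.
     Append to w the element of [K] nearest to y/z.
Output sign(z s_w) e_w.
```

Ties and the case $z=0$ are resolved arbitrarily.

**Proof of Theorem 1(a).** The routine makes $L+7H$ experiments. Since $\sigma K^L\le K^{-3}$, all reading errors are at most $K^{-2}$ with probability $1-O(\epsilon)$. We use nothing else about these errors.

Call $i$ *heavy* if $|\theta_i|\ge\epsilon^3$. There are at most $\epsilon^{-6}$ heavy words. For a heavy $i$, consider the run that always keeps the set containing $i$ and appends the letters of $i$. The *interference* in a sum is the contribution of words other than $i$. In this run, interferences have mean zero, and their variances are at most:

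- $1/H$ for the bucket of $i$;
- $2^{-j}/H$ for each half at split $j$;
- $K^22^{-3H}/H=1/(KH)$ for each $y$, and also for $K$ times the final $z$.

These bounds sum to at most $4/H$. By Chebyshev's inequality, all these interferences are at most $\epsilon^3/10$, for every heavy $i$, except with probability $400\epsilon^{-12}/H=400\epsilon$.

Suppose this event holds and step 1 selects a bucket containing a heavy $i$. Then step 2 always keeps $i$. In step 3,

$$|y/z-i_j|\le\frac{2\epsilon^3/5}{|z|}<\frac12 ,$$

so the output is $\operatorname{sign}(\theta_i)e_i$.

Now let $z'(A)$ be the contribution of the non-heavy words to bucket $A$. Then

$$\sum_A\mathbb E\,z'(A)^4\le\sum_{i\text{ not heavy}}\theta_i^4+\frac3H\le4\epsilon^6 .$$

Hence all $|z'(A)|\le\epsilon$, except with probability $4\epsilon^2$.

If $\|\theta\|_\infty\ge2\epsilon$, the bucket of the largest coordinate has absolute reading at least $\|\theta\|_\infty-\epsilon^3/5$. The selected bucket therefore contains a heavy $i$, and $|\theta_i|\ge\|\theta\|_\infty-2\epsilon^3/5$. If $\|\theta\|_\infty<2\epsilon$, every target is $4\epsilon$-optimal. In both cases the expected gap is $O(\epsilon)$. ∎

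**Proof of Theorem 1(b) and (c).** Take $\theta=e_i$ with $i$ uniform. Every decision other than $e_i$ has gap at least $1-1/K$. We may assume the observations are exact, since an algorithm can add its own noise. We may also assume the algorithm is deterministic.

Fix the history before a batch. Among the weighted sketches in the batch whose word $w$ is a prefix of $i$, pick one with $w$ longest, if there is any. The answers to the whole batch are determined by:

- which sketch this is;
- the letter of $i$ that follows $w$;
- one value in $\{-1,0,1\}$ for each experiment.

Indeed, the first two items determine which queried words are prefixes of $i$, and the letter following each of them. So a batch has at most $(B+1)K3^B\le2^{H+3B}$ outcomes.

After $M=\lfloor(L-1)H/(H+3B)\rfloor$ batches there are at most $K^{L-1}$ transcripts. Each yields one recommendation, and a transcript in which $e_i$ was played identifies $i$. Thus $e_i$ is recommended with probability at most $1/K$, and played with probability at most $1/K$.

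For $B\le L^{9/10}$ we have $M=(1-o(1))L$. This proves (b), and also gives $R_{BL}(B)\ge(1-1/K)^2BM$.

For the sequential bound, run the routine and then repeat its output. The regret is at most $(1+1/K)(L+7H)+O(\epsilon BL)$, which is $(1+o(1))L$ for $B\le L^{1/15}$. The formula for the supremum follows from (1) by letting $L\to\infty$. ∎

**The squared exponential kernel.** At $\sigma=0$, parts (a)–(c) also hold for $k(x,x')=e^{-\|x-x'\|^2/2}$ on the set $\rho D$, where $\rho=K^{-2L}$ and all gaps and regrets are multiplied by $\rho$.

To see this, write a function in the unit ball as $e^{-\|x\|^2/2}\sum_j\langle\theta_j,x^{\otimes j}\rangle/\sqrt{j!}$ with $\sum_j\|\theta_j\|^2\le1$. Then $f(x)=f(0)+\langle\theta_1,x\rangle+O(\|x\|^2)$. After one extra experiment at $0$, the routine applies with reading errors $O(K^{-L})$. The lower bound uses the functions $e^{-\|x\|^2/2}x_i$, whose values are known multiples of the linear ones.

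### A decision set that withstands noise

Let $F$ be the field with $K=q^v$ elements, viewed also as $\mathbb F_q^v$. The *positions* are its $N$ nonzero elements, and $\gamma$ is a generator of $F^\times$. Put $t=q\epsilon^9$.

A *codeword* is a map $g:F\to F$ whose $v$ coordinates are polynomials over $\mathbb F_q$ of total degree at most $t$. Multiplication by $\gamma$ is $\mathbb F_q$-linear, so $p\mapsto g(\gamma p)$ is again a codeword.

Identify $b\in F$ with a univariate polynomial of degree less than $v$, and set

$$\psi(b)=q^{-1/2}\sum_{s\in\mathbb F_q}e_{s,b(s)}\in\mathbb R^{q^2}.$$

These unit vectors have pairwise inner products between $0$ and $v/q$.

The ambient space has one *cell*, a copy of $\mathbb R^{q^2}$, for each position $p$ and each *address* $a\in F$. The set $D$ contains zero, the *probes*, which are $\epsilon$ times the standard basis vectors, and one *target* for each codeword:

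$$x_g=N^{-1/2}\sum_p e_{p,g(p)}\otimes\psi\big(g(\gamma p)\big).\tag{2}$$

A target is a circular linked list. At position $p$ it occupies the cell $g(p)$, and that cell stores the address at the next position. Finding an occupied cell from scratch costs about $N^2$ experiments, while following a pointer costs about $N$.

For a general $\theta$, write $\theta_{p,a}$ for a cell and $\theta_p$ for all the cells at $p$. Put $u(p,a,b)=\sqrt N\langle\theta_{p,a},\psi(b)\rangle$. Then $f(x_g)$ is the average over $p$ of $u(p,g(p),g(\gamma p))$.

To *read* a cell, play each of its probes $qN$ times. This costs $q^3N$ experiments. It gives an estimate $\hat u(p,a,b)$ for every $b$, with Gaussian error of variance $1/(\epsilon^2q)$. No cell is read twice.

The routine follows $q$ pointers at once, along a random curve, and uses the code to repair the missing ones. Learning a polynomial on successive shifts of a curve is an idea from the reconstruction procedure of Shaltiel and Umans [13].

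```
Set r = 8v. Draw a uniform polynomial map Γ: F_q → F of degree ≤ r.
Write p_j(s) = γ^j Γ(s), ignoring those s with Γ(s) = 0.
Cut {0, ..., N−1} into ⌈N/M⌉ intervals of length ≤ M.
In parallel over the intervals:
  Let the list be all maps φ: F_q → F of degree ≤ rt.
  for each j in the interval, in order (one batch each), do
    Read the cells (p_j(s), φ(s)) for all s and all listed φ.
    Replace the list by all φ' of degree ≤ rt such that, for some
      listed φ, û(p_j(s), φ(s), φ'(s)) ≥ 3ε/8 for ≥ ε²q/8 values of s.
    If the list has more than q members, stop and output 0.
Among 0 and the targets all of whose cells were read,
  output the one with the largest estimated reward.
```

We use a standard form of the Johnson bound.

**Lemma 1.** Let $z_1,\dots,z_n$ be unit vectors with pairwise inner products at most $\delta\ge0$. Suppose $\langle w,z_i\rangle\ge\alpha>0$ for all $i$, and $\delta\|w\|^2\le\alpha^2/2$. Then $n\le2\|w\|^2/\alpha^2$.

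*Proof.* We have $n^2\alpha^2\le\langle w,\sum_iz_i\rangle^2\le\|w\|^2(n+n^2\delta)$. ∎

**Proof of Theorem 2(a).** The first step of an interval reads at most $qK$ cells, and every other step reads at most $q^2$. The total cost is at most $(2qKN/M+q^2N)q^3N\le q^6N^3/M$.

Imagine the estimates of all cells drawn in advance. Every error is at most $\epsilon/8$, except with probability $2NK^2e^{-\epsilon^4q/128}$. Assume this. If all targets have reward below $\epsilon$, then $\max f\le\epsilon$ and the output has reward at least $-\epsilon/8$, as required.

Otherwise let $x_g$ be a best target, which is then a best decision. It suffices to show that the routine reads all its cells without stopping early.

Call $p$ *good* if $u(p,g(p),g(\gamma p))\ge\epsilon/2$. These values have mean at least $\epsilon$ and mean square at most $1$. By Cauchy–Schwarz, at least $\epsilon^2N/4$ positions are good. Call $p$ *large* if $N\|\theta_p\|^2>32/\epsilon^2$. At most $\epsilon^2N/32$ positions are large.

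For each $j$, the points $\gamma^j\Gamma(s)$ are $r$-wise independent and uniform on $F$. By the $r$-th moment inequality, the fraction lying in a fixed set deviates from its mean by $\epsilon^3$ with probability $O_v((\epsilon^6q)^{-r/2})=O_v(N^{-2})$. So, with probability $1-O_v(1/N)$, every $j$ has at least $\epsilon^2q/8$ values of $s$ with $p_j(s)$ good, and at most $\epsilon^2q/16$ with $p_j(s)$ large.

The map $s\mapsto g(\gamma^j\Gamma(s))$ has degree at most $rt$. The count of good positions shows, by induction, that it is on the list at step $j$. Every position equals some $p_j(s)$, so all cells of $x_g$ are read.

It remains to bound the lists. At a position that is not large, apply Lemma 1 to $w=\sqrt N\theta_p$ and the vectors $e_a\otimes\psi(b)$. At most $2^{10}\epsilon^{-4}$ pairs $(a,b)$ have $u(p,a,b)\ge\epsilon/4$.

Now fix $j$. Let $E$ be the set of pairs $(s,b)$ such that $p_j(s)$ is not large and $u(p_j(s),a,b)\ge\epsilon/4$ for some $a$. The graph of every accepted $\varphi'$ meets $E$ in at least $\epsilon^2q/16$ points. Apply Lemma 1 to $w=q^{-1/2}\mathbf 1_E$ and the normalized indicators of these graphs, with

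$$\|w\|^2\le2^{10}\epsilon^{-4},\qquad\alpha=\epsilon^2/16,\qquad\delta=rt/q=8v\epsilon^9 .$$

For large $q$ the hypothesis holds, and the list has at most $2^{19}\epsilon^{-8}\le q$ members. The total failure probability is below $\epsilon$. ∎

### Why batches cannot follow the list

The redundancy that repairs pointers might also let a batch algorithm jump ahead. We control it with a closure operation of the kind used by Hrushovski [14].

For a set $C$ of positions, let $\operatorname{rk}C$ be the rank of the evaluations at $C$, as linear forms on scalar polynomials of degree at most $t$. Given $g$ on $C$, its values on a set $U$ have at most $K^{\operatorname{rk}(C\cup U)-\operatorname{rk}C}$ possibilities.

A nonzero polynomial of degree at most $t\le q/2$ cannot vanish at every position. So the full rank is $m=\binom{t+v}{v}$. Put

$$\omega=2N/m\le2\,v!\,q^9\le q^{10},\qquad\Delta(C)=\omega\operatorname{rk}C-|C| .$$

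Call $C$ *closed* if $\Delta(C')>\Delta(C)$ for every $C'\supsetneq C$.

**Lemma 2.** Every set $U$ has a smallest closed superset $\operatorname{cl}U$. It satisfies $|\operatorname{cl}U|\le\omega|U|$ and $\operatorname{cl}(\gamma U)=\gamma\operatorname{cl}U$. If $C$ is closed and $p\notin C$, then $\operatorname{rk}(C\cup\{p\})=\operatorname{rk}C+1$, and fewer than $\omega$ positions $p'\notin C$ have $\operatorname{rk}(C\cup\{p,p'\})=\operatorname{rk}C+1$.

*Proof.* Rank is invariant under multiplication by $\gamma$. Averaging over the $N$ shifts of a basis shows that some shifted basis has at least $m|C|/N$ elements in $C$. Hence $|C|\le\Delta(C)\le\omega|C|$ for every $C$.

Let $A$ be a largest minimizer of $\Delta$ among supersets of $U$. It is closed, and $|A|\le\Delta(A)\le\Delta(U)\le\omega|U|$. If $C\supseteq U$ is closed, submodularity gives

$$\Delta(A\cup C)\le\Delta(C)+\Delta(A)-\Delta(A\cap C)\le\Delta(C),$$

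so $A\subseteq C$. Thus $A=\operatorname{cl}U$, and the shift identity follows from the invariance of $\Delta$.

Finally, adding $n\ge1$ positions to a closed set raises its rank by more than $n/\omega$. This gives both remaining statements. ∎

**Proof of Theorem 2(b).** Let $g$ be a uniform codeword and $\theta=x_g$. All rewards are nonnegative, and the best is $1$. Fix the algorithm's random seed. Add a final batch that plays its recommendation $T$ times, so that there are $2T$ plays in $M+1$ batches.

For the analysis, we maintain a closed set $C$, initially empty, and an enlarged transcript that always determines $g$ on $C$. Once a batch has been chosen, it is processed in three stages.

1. **Tests.** Take the plays in order.
   - For a target $x_{g'}$, draw independent uniform positions $p,p'$. If both lie outside $C$, announce whether $g=g'$ at both.
   - For a probe in a cell $(p,a)$ with $p\notin C$, announce with probability $1/N$ whether $g(p)=a$.

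   The choice of test is public. A positive answer is a *hit*. After a hit, add the tested positions to $C$, close $C$, and reveal $g$ on it.
2. **Pointers.** Replace $C$ by $\operatorname{cl}(C\cup\gamma C)$ and reveal $g$ on it.
3. **Observations.** Reveal the observations of the batch.

Let $Z$ be the total number of hits. Let $h_i$ be the part of the reward of play $i$ that comes from positions outside $C$, with $C$ taken just before the test for that play. The tests are designed so that play $i$ is a hit with conditional probability at least $h_i^2$. Therefore

$$\sum_i\mathbb E\,h_i^2\le\mathbb EZ.\tag{3}$$

We bound the mutual information $I$ between $g$ and the enlarged transcript by the chain rule.

*Tests.* Suppose the tested positions would raise the rank of $C$ by $d\in\{1,2\}$, and put $\kappa=K^{-d}$. Bound the entropy of the answer by its cross-entropy with a Bernoulli$(e\kappa)$ variable. The result is at most

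$$\mathbb E\big[\mathbf 1_{\rm hit}\,(d\ln K-1)+3\kappa\big].$$

Set $\kappa=0$ when there is no test. By Lemma 2, the mean of $\kappa$ for a target is at most $\omega/(NK)+K^{-2}\le2\omega/N^2$. For a probe it is at most $1/(NK)$.

*Revealed values.* Each revelation contributes at most $\ln K$ times the expected further increase in rank.

*Observations.* After stage 2, the reward of play $i$ is a known quantity plus $h_i$. So the observations contribute at most $\frac12\sum_i\mathbb Eh_i^2\le\frac12\mathbb EZ$.

With $C$ now the final set, these bounds add up to

$$I\le\ln K\cdot\mathbb E\operatorname{rk}C-\tfrac12\mathbb EZ+12\omega T/N^2 .$$

On the other hand, the transcript confines $g$ to at most $K^{m-\operatorname{rk}C}$ codewords, so $I\ge\ln K\cdot\mathbb E\operatorname{rk}C$. It follows that

$$\mathbb EZ\le24\,\omega T/N^2.\tag{4}$$

Let $U$ be the set of positions involved in hits, so $|U|\le2Z$. By Lemma 2 and induction, after $j$ batches $C$ lies in $\operatorname{cl}(U\cup\gamma U\cup\dots\cup\gamma^jU)$. The final set therefore has $|C|\le2\omega(M+2)Z$. By (4),

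$$\mathbb E|C|/N\le144\,\omega^2MT/N^3\le144/q .$$

The reward of play $i$ is at most $|C|/N+h_i$ for a target, and at most $\epsilon$ otherwise. By (3) and (4), the average of $\mathbb Eh_i$ is at most $\sqrt{12\omega}/N$. So for large $q$, the mean reward over the $2T$ plays is at most $1/8$.

This remains true after averaging over seeds, and hence for some fixed $g$. For that $g$, the experiments and the recommendation each have mean reward at most $1/4$. Both conclusions follow, the second by Markov's inequality. ∎

**Proof of the Corollary.** Choose $v$ large in terms of $\eta$. Take the largest admissible $q$ with $q^6N^2\le B$. Then $B=\Theta_v(q^{2v+6})$, so $q^{-21}N^3\ge B^{3/2-\eta}$, and $1/\epsilon$ is of the order of a fixed power of $B$. Part (i) follows from Theorem 2, using $M=N$ in (a).

For (ii), take $T=B/\epsilon$. Running the routine and repeating its output gives $R_T(1)\le2B+4\epsilon T=6B$. Batches of size $B$ give $M=1/\epsilon$ and $MT=B/\epsilon^2\le q^{-21}N^3$. Hence $R_T(B)\ge B/(2\epsilon)$.

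For (iii), one experiment of variance $1/B$ is equivalent to $B$ unit-noise experiments at the same decision. Take the largest admissible $q$ with $q^5N\le B$. One experiment now replaces the $qN$ plays of a probe, so $q^5N$ sequential experiments suffice. By Theorem 2(b), $M$ batches of size $B$ fail unless $M^2B^2>q^{-21}N^3$. For large $v$ this forces $M\ge B^{1/2-\eta}$. ∎

### Replacing a sequential algorithm by one batch

We return to an arbitrary kernel, with $\sigma=1$. The method draws a list of candidates from hallucinated runs and then estimates all of them at once. The list plays the role of the fractional cover in [15], and the estimator is related to that of [16].

**Proof of Theorem 3(a).** Let $P_\theta$ be the law of a run of the sequential algorithm. Along any run define

$$\theta_1=0,\qquad\theta_{t+1}=\theta_t+S^{-1/2}\big(y_t-\langle\theta_t,x_t\rangle\big)x_t .$$

Let $Q$ be the law of a run on hallucinated observations $y_t\sim N(\langle\theta_t,x_t\rangle,1)$. Sampling from $Q$ needs no experiments.

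Put $e_t=\langle\theta-\theta_t,x_t\rangle$. Under $P_\theta$,

$$\mathbb E\|\theta-\theta_{t+1}\|^2\le\mathbb E\|\theta-\theta_t\|^2-S^{-1/2}\,\mathbb Ee_t^2+1/S .$$

Summing gives $\mathrm{KL}(P_\theta\|Q)=\frac12\sum_t\mathbb Ee_t^2\le\sqrt S$. By data processing, the output under $Q$ is $\epsilon$-optimal with probability at least $\exp(-\frac{10}9(\sqrt S+\ln2))\ge e^{-2\sqrt S}$.

Draw $\lceil4e^{2\sqrt S}\rceil$ independent outputs under $Q$ as candidates. With probability at least $0.98$, one of them is $\epsilon$-optimal.

Next define a design $\pi$ from a run under $P_0$. With probability $\frac12$ take a uniformly chosen experiment of the run, and otherwise take its output $\hat x$. Put $J=2S\,\mathbb E_\pi[x\otimes x]$ and $\epsilon'=\epsilon+S^{-1/2}$.

Suppose $\langle\vartheta,(I+J)\vartheta\rangle\le\frac14$. Then $\mathrm{KL}(P_0\|P_\vartheta)\le\frac18$. By Pinsker's inequality, $\hat x$ is $\epsilon$-optimal for $\vartheta$ with $P_0$-probability at least $0.65$. By Markov's inequality, $\langle\vartheta,\hat x\rangle\le S^{-1/2}$ with $P_0$-probability at least $\frac34$. These events intersect, so $\sup_D\langle\vartheta,x\rangle\le\epsilon'$. Maximizing over $\vartheta$ gives

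$$\langle x,(I+J)^{-1}x\rangle\le4\epsilon'^2\qquad\text{for all }x\in D .$$

Draw $2S$ independent experiments from $\pi$. With $w=(I+J)^{-1}x$, estimate $f(x)$ by $\sum_t\langle w,x_t\rangle y_t$. The bias is $-\langle w,\theta\rangle$ and the variance is at most $2\langle w,Jw\rangle$. So the mean squared error is at most $8\epsilon'^2$, and the error is at most $6\epsilon'$ with probability at least $\frac34$.

Run $O(\sqrt S)$ independent copies of this design in one batch, and take medians. With probability $0.98$, all candidates are then estimated to within $6\epsilon'$. Output the candidate with the largest median. ∎

### Hallucinating a batch and then verifying it

The last method hallucinates observations as in [1], drawn at random as in [17]. It then accepts or rejects them in the manner of speculative sampling [18], so that the accepted ones imitate a true sequential run.

Let $\lambda=\lceil1000\ln T\rceil$. If $B<4\lambda^2$, Theorem 3(b) follows from (1). If $B>T$, it is trivial. Otherwise put $\ell=\lfloor\sqrt B/\lambda\rfloor$, $n=\lfloor B/\ell\rfloor$ and $\nu=1-1/n$. Then $\ell\lambda^2\le n\le2\lambda\sqrt B$.

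Let $\mathcal A$ be a sequential policy with worst-case regret $R$ at horizon $T$. Write $\phi$ for the $N(0,\nu)$ density.

```
Start with an empty simulated history and an estimate θ' = 0.
for each full batch do
  for i = 1, ..., ℓ do
    Draw x_i from A, given the history and (x_j, y_j) for j < i.
    Set μ_i = <θ', x_i> and hallucinate y_i ~ N(μ_i, ν).
  Play each x_i either n or n+1 times.
  Let z_i be the mean of n observations at x_i, and d_i = z_i − μ_i.
  Let τ be the first i with d_1² + ... + d_i² > 1/λ, or ℓ+1 if none.
  Set Λ = product over i < τ of φ(y_i − z_i) / φ(y_i − μ_i).
  With probability min(1, Λ/2):
    Append (x_i, y_i) to the history for all i < τ.
    If τ ≤ ℓ, also append x_τ with a fresh N(z_τ, ν) observation.
  If τ ≤ ℓ, set θ' = θ' + (d_1 x_1 + ... + d_ℓ x_ℓ)/ℓ.
```

**Proof of Theorem 3(b).** First we count the batches with $\tau\le\ell$. Except with probability $1/T$, every average satisfies $|z_i-f(x_i)|^2\le\lambda/(100n)$.

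Put $e_i=f(x_i)-\mu_i$. In a batch with $\tau\le\ell$ we then have $\|d-e\|^2\le1/(100\lambda)\le\|d\|^2/100$. The update lowers $\|\theta-\theta'\|^2$ by at least

$$\frac{2\langle d,e\rangle-\|d\|^2}{\ell}\ge\frac{0.8}{\ell\lambda}.$$

So there are at most $2\sqrt B$ such batches. Together with a final incomplete batch, they cost $O(B^{3/2})$ in expectation.

Every other batch costs at most $(n+1)G$, where $G$ is the sum of the gaps of the $x_i$ with $i<\tau$.

Condition on the past. Generate the variables of a batch in the order $x_1,z_1,y_1,x_2,\dots$, stopping at $z_\tau$, or at $y_\ell$ if $\tau=\ell+1$. Call their law $P$.

Under the law $P'=\Lambda P$, each $y_i$ is instead drawn from $N(z_i,\nu)$. Since $z_i\sim N(f(x_i),1/n)$, every observation proposed for appending is then $N(f(x_i),1)$, given everything before $z_i$. So under $P'$ the proposed steps are a true continuation of $\mathcal A$, up to a stopping time.

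Under either law, $\ln\Lambda$ is a martingale with conditionally Gaussian increments of total variance at most $2/\lambda$, plus a drift of size at most $1/\lambda$. Hence $\Lambda\notin[\frac12,2]$ has probability at most $2e^{-\lambda/16}\le T^{-4}$.

Let $V\in[0,2T]$ be the expected remaining regret of $\mathcal A$ on $f$ from the current simulated history. Let $Y$ be the sum of the gaps of the proposed steps, plus the expected remaining regret after them. Optional stopping gives $\mathbb E_{P'}Y=V$.

The proposal is accepted with probability at least $\frac12-T^{-4}$. So the expected appended regret plus the new value of $V$ is at most

$$\tfrac12\mathbb E_{P'}Y+\big(\tfrac12+T^{-4}\big)V\le V+2T^{-3}.$$

Summing over batches, the appended steps have total expected regret at most $R+1$.

The acceptance probability is at least $\frac14$ whenever $\Lambda\ge\frac12$, and $G\le2\ell$. Hence the sum of $\mathbb EG$ over batches is at most $4R+5$. The total regret is therefore at most

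$$(n+1)(4R+5)+O(B^{3/2})=O(\sqrt B\log T)\,(R+B).\qquad∎$$

## CLAIMS

For rewards in an RKHS unit ball, with $k(x,x)\le1$ and hard problems that may depend on $B$, we have proved the following.

1. Without noise, the worst-case ratio $R_T(B)/(R_T(1)+B)$ is exactly $B$, and $B$ workers may give a speedup of only $1+o(1)$.
2. With unit Gaussian noise and large $B$, this ratio can be at least $B^c$ at a horizon $T\le B^2$, for an absolute constant $c>0$. It is always $O(\sqrt B\log T)$.
3. For every $\eta>0$ and large $B$, the speedup can be limited to $B^{3/4+\eta}$ at unit noise, and to $B^{1/2+\eta}$ at noise variance $1/B$.
4. With unit Gaussian noise, $O(S^{3/2})$ simultaneous experiments replace $S$ sequential ones, with accuracy $\epsilon$ becoming $O(\epsilon+S^{-1/2})$. No smaller exponent suffices for all kernels, even with $S^{o(1)}$ batches.
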